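\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\stdL}{[0,1]_{\textup{\L}}}
\newcommand{\stdLh}{[0,1]_{\textup{\L}}^{1/2}}
\newcommand{\trunc}{\operatorname{tr}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\id}{\mathsf{id}}

\title{Definable connectives in {\L}ukasiewicz logic\\ and the cost of their elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A connective definable in infinite-valued {\L}ukasiewicz logic can be removed from a term by unfolding its definition, at a cost that may be exponential. We determine when this cost can be avoided, if the new term must define the same function without auxiliary variables. Call a McNaughton function rigid if, in each variable, it is locally an isometry on the closed support of the corresponding partial derivative. Terms over a fixed finite set of rigid connectives translate in polynomial time to MV-terms of logarithmic depth. Adding any other definable connective yields terms of size $O(n)$ that require MV-terms of size $2^{\Omega(n)}$, and depth $\Omega(n)$ over every fixed finite set of continuous piecewise linear operations. It is coNP-complete to decide whether a given MV-term defines a rigid connective. The size dichotomy also holds in the presence of the constant $1/2$, and in abelian logic.
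\end{abstract}

\section{Introduction}
\label{s:intro}

The expressive power of infinite-valued {\L}ukasiewicz logic has been understood since McNaughton \cite{McNaughton}. The term functions of the standard MV-algebra $\stdL$ are the continuous piecewise linear maps $[0,1]^k\to[0,1]$ with integer coefficients; see \cite{CDM,MundiciAdvanced} for the resulting theory. Any of these functions may be adopted as a new connective without changing what the logic can express.

In the study of computational problems, which began with Mundici's NP-completeness theorem \cite{MundiciSAT}, such a change of language needs more care. A definition may repeat an argument, and unfolding nested occurrences of the connective then takes exponential space. The lattice connectives are known to be harmless: they can be expanded in terms of $\oplus$ and $\neg$ at polynomial cost. This is recalled, with a reference, by Hanikov\'a, Many\`a and Vidal \cite[Section 2]{HMV}, who leave equivalence off their list of defined connectives.

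The issue is prominent in the work of Hanikov\'a and Jankovec \cite{HJ} on unbounded {\L}ukasiewicz logic. Their translation $\tau$ simulates the addition of the real $\ell$-group, in a neighbourhood of $1/2$, by the connective
\begin{equation}\label{eq:boxplus}
x\boxplus y=(x\oplus y)\otimes\bigl(\tfrac12\oplus(x\otimes y)\bigr).
\end{equation}
Each argument occurs twice, so $\tau$ is exponential, and they introduce Tseitin variables to obtain a polynomial reduction. They also find that the composition of a variant of $\tau$ with a translation in the opposite direction has a polynomial-size equivalent. This leads to the question of \emph{which definable connectives can be eliminated at polynomial cost, preserving the term function and using no auxiliary variables}.

In classical propositional logic the answer is that all can, because formulas can be balanced to logarithmic depth \cite{Spira,Pratt}. The closest precedent for a nontrivial answer is due to Berkholz, Kuske and Schwarz \cite{BKS}. They show that in the modal logics K and T, a boolean connective can be eliminated in favour of the De Morgan basis at polynomial cost exactly when it is monotone or antitone in each argument.

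We answer the question for {\L}ukasiewicz logic. For a McNaughton function $f$, let $S_i(f)$ be the closed support of $\partial f/\partial x_i$. We call $f$ \emph{rigid} if, for each $i$,
\[
|f(p)-f(q)|=|p_i-q_i|
\]
holds for all sufficiently close $p,q\in S_i(f)$ that agree outside the $i$-th coordinate. Any fixed finite set of rigid connectives can be eliminated in polynomial time, and the resulting term has logarithmic depth (Theorem~\ref{t:upper}). Eliminating a connective that is not rigid requires exponential size in the worst case (Theorem~\ref{t:dichotomy}). Terms with such a connective cannot in general be balanced either, whatever finite set of continuous piecewise linear operations is allowed (Theorem~\ref{t:lower}). Thus no intermediate growth rate occurs. Only finitely many connectives of each arity are on the polynomial side, and recognizing them from a defining term is coNP-complete.

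The boundary is not the one suggested by the modal case. The connective $(x\land y)\lor(\neg x\land\neg y)$ is neither monotone nor antitone in either argument, and it can be eliminated in polynomial time. The connective $(x\land y)\lor(x\otimes z)$ is monotone and $1$-Lipschitz in each argument, and its elimination is exponential. The connective \eqref{eq:boxplus} is rigid, so $\tau$ has an equivalent that is computable in polynomial time.

The upper bound uses the familiar splitting of a term into a context and a subterm, due to Spira and Brent \cite{Spira,Brent}; see \cite{GL,GJL} for versions over general algebras. That method applies once the unary functions defined by contexts are described by a bounded number of parameters, on which evaluation and composition are term functions. Our contribution is to construct such a description for arbitrary rigid connectives.

As for the lower bound, a steep connective such as $x\oplus x$ is handled by Lipschitz constants, and for a folding connective such as $x\leftrightarrow y$ one could count oscillations in the manner of Telgarsky \cite{Telgarsky}. In general, however, our hard terms may be monotone and $1$-Lipschitz in each variable, with only linearly many pieces on every axis-parallel line. We instead pass repeatedly to one of two small copies of the remaining computation, so that gates of the competing term lose their nonlinear dependence on one variable. This is related to the layer-collapsing arguments for ReLU networks, in particular that of Safran \cite{Safran}. There the hard function is designed for the argument, whereas here it has to be built from an arbitrary given connective.

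Section~\ref{s:prelim} fixes notation, and Section~\ref{s:rigid} studies rigidity. Sections~\ref{s:upper} and~\ref{s:lower} prove the two halves of the dichotomy. Section~\ref{s:abelian} uses an extension of $\tau$ to carry it over to abelian logic. It also shows that the same criterion fails for unbounded {\L}ukasiewicz logic, whose connectives we do not classify.

\section{Preliminaries}
\label{s:prelim}

The algebra $\stdL$ has domain $[0,1]$, constants $0$ and $1$, the lattice operations $\land$ and $\lor$, and the operations
\[
\neg x=1-x,\quad x\oplus y=\min(1,x+y),\quad x\otimes y=\max(0,x+y-1),\quad x\to y=\neg x\oplus y.
\]
As in \cite{HJ}, $\stdLh$ is its expansion by the constant $1/2$. We treat both algebras at once and write $\M$ for either. An \emph{integral form} is an affine function with integer coefficients whose constant term lies in $\mathbb Z$ if $\M=\stdL$, and in $\frac12\mathbb Z$ if $\M=\stdLh$. We write $t^+=\max(0,t)$ and $\trunc(t)=\min(1,t^+)$, and $\med$ is the median of three numbers.

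A \emph{connective} is a term function of $\M$. For a set $F$ of connectives, an \emph{$F$-term} is a term in the language of $\M$ expanded by a symbol for each member of $F$. A \emph{basic term} uses no added symbols. Terms are trees: the \emph{size} $\sharp(\phi)$ is the number of nodes of $\phi$, and its \emph{depth} is the greatest distance from the root to a leaf. Terms are \emph{equivalent} if they take the same value under every assignment. For a fixed finite $F$, unfolding turns an $F$-term of size $N$ into an equivalent basic term of size $2^{O(N)}$. The constants in all asymptotic bounds may depend on the finite sets of operations involved.

Every connective is continuous and agrees at each point with one of finitely many integral forms. McNaughton's theorem \cite{McNaughton} states that for $\stdL$ the converse holds for all functions $[0,1]^n\to[0,1]$.

A \emph{polytope} is the convex hull of finitely many rational points, and a \emph{polyhedron} is a finite, possibly empty, union of polytopes. A set or function is \emph{semilinear} if it is first-order definable in $\langle\RR,+,<,1\rangle$ without parameters. By quantifier elimination, the polyhedra are exactly the compact semilinear sets. Applying this to graphs, a continuous semilinear function on a polyhedron is affine on each member of some finite cover of its domain by polytopes.

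The next lemma collects standard facts; compare \cite[Chapters 2 and 3]{MundiciAdvanced}. We include the proof in order to cover the constant $1/2$.

\begin{lemma}\label{l:pl}
Let $Z\subseteq[0,1]^n$ be a polyhedron.
\begin{enumerate}
\item[(i)] $Z$ is the zero set of a connective $\theta_Z$ of $\stdL$.
\item[(ii)] Let $u,v\colon Z\to\RR$ be continuous and semilinear, with $v\ge0$, and with $u\le0$ wherever $v=0$. Then $u\le\kappa v$ for all sufficiently large $\kappa$.
\item[(iii)] Let $u\colon Z\to[0,1]$ be continuous and agree at each point with one of finitely many integral forms. Then $u$ is the restriction of a connective of $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a polytope given by inequalities $l_i\le0$ with integer coefficients and constants, take $\trunc(\sum_i l_i^+)$. For a union take the minimum, and for the empty set take $1$.

(ii) Cover $Z$ by finitely many polytopes contained in $Z$ on which both functions are affine. It suffices to have the inequality at their finitely many vertices, where it holds for large $\kappa$.

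(iii) We may assume $Z\neq\emptyset$. Cut the polytopes of $Z$ along the hyperplanes on which two of the forms agree. This writes $Z$ as a finite union of polytopes $Z_j$, on the relative interior of each of which any two forms agree either everywhere or nowhere. By continuity and connectedness, $u$ coincides on $Z_j$ with a single form $l_j$. In particular $u$ is semilinear. By (ii) there is an integer $\kappa$ with $u-l_j\le\kappa\theta_{Z_j}$ on $Z$ for all $j$. Hence $u$ is the restriction of
\[
\trunc\bigl(\min_j\,(l_j+\kappa\theta_{Z_j})\bigr).
\]
For $\stdL$ this is a connective by McNaughton's theorem. For $\stdLh$, replace the constant term $h$ of each $l_j$ by $2ht$ with $t$ a new variable, apply McNaughton's theorem, and substitute $1/2$ for $t$.
\end{proof}

\section{Rigid connectives}
\label{s:rigid}

Let $f$ be a $k$-ary connective and $1\le i\le k$. Two points are \emph{$i$-aligned} if they agree outside the $i$-th coordinate. Let $S_i(f)$ be the closed set of those $p\in[0,1]^k$ every neighbourhood of which contains two $i$-aligned points with different values of $f$. We call $f$ \emph{rigid} if there is $\eps>0$ such that, for every $i$,
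\begin{equation}\label{eq:rigid}
|f(p)-f(q)|=|p_i-q_i|
\end{equation}
for all $i$-aligned $p,q\in S_i(f)$ with $|p_i-q_i|<\eps$.

A \emph{system of cells} for $f$ is a finite family of $k$-dimensional polytopes with union $[0,1]^k$, on each of which $f$ is an integral form. Cells may overlap. A cell is \emph{$i$-active} if its form has a nonzero coefficient of $x_i$. The set $S_i(f)$ is the union of the $i$-active cells. Indeed, each point of such a cell is a limit of its interior points, whereas a small box around any other point meets only cells on which $f$ does not depend on $x_i$.

\begin{lemma}\label{l:criterion}
For a connective $f$ with a given system of cells, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is rigid.
\item[(b)] For each $i$ and any two intersecting $i$-active cells $P,Q$, possibly equal, \eqref{eq:rigid} holds for all $i$-aligned $p\in P$ and $q\in Q$.
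\item[(c)] On every cell the coefficients of the variables lie in $\{0,1,-1\}$. Moreover, for each $i$ and any two intersecting $i$-active cells $P,Q$, we have $f(p)\ne f(q)$ for all distinct $i$-aligned $p\in P$ and $q\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (a), and let $o\in P\cap Q$. For $0<\lambda\le1$, replacing $p$ and $q$ by $o+\lambda(p-o)$ and $o+\lambda(q-o)$ preserves alignment and multiplies both sides of \eqref{eq:rigid} by $\lambda$. Taking $\lambda$ small gives (b). Condition (b) implies (c), the statement about coefficients being the case $P=Q$.

Assume (c), and choose $\eps>0$ below the distance between any two disjoint cells. Let $p,q\in S_i(f)$ be $i$-aligned at distance less than $\eps$. Then $f$ is injective on the intersection of $S_i(f)$ with the segment $[p,q]$. If the segment were not contained in $S_i(f)$, the ends of a maximal open subsegment outside $S_i(f)$ would be distinct points of $S_i(f)$ with the same value. So $f$ is injective on the whole segment. Its slopes there lie in $\{0,1,-1\}$, so they are all $1$ or all $-1$, and \eqref{eq:rigid} follows.
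\end{proof}

The following connectives are rigid.
\begin{itemize}
\item $\trunc(l)$, for an integral form $l$ whose variables have coefficients in $\{0,1,-1\}$. Here $f=l$ on each $S_i(f)$. This covers $\neg,\oplus,\otimes,\to$. It also covers \eqref{eq:boxplus}: distinguishing $x+y\le1$ from $x+y\ge1$ gives $x\boxplus y=\trunc(x+y-\frac12)$.
\item Every term in $\land$ and $\lor$, since $f=x_i$ on $S_i(f)$. Hence all basic operations are rigid.
\item $(x\land y)\lor(\neg x\land\neg y)$. Here $S_1(f)$ is given by $|x-\frac12|\le|y-\frac12|$. On this set $f=x$ if $y\ge\frac12$ and $f=1-x$ if $y\le\frac12$. The second variable is symmetric.
\item $(x\oplus y\oplus z)\land\neg(x\otimes y\otimes z)$, which is $\min(s,1,3-s)$ for $s=x+y+z$. Its active cells $s\le1$ and $s\ge2$ are disjoint. The points $(0,\frac12,\frac12)$ and $(1,\frac12,\frac12)$ of $S_1(f)$ have the same value, so the restriction to close points in the definition matters.
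\end{itemize}
The unary connective $x\oplus x$ is not rigid, and neither is $x\leftrightarrow y=1-|x-y|$. Nor is $(x\land y)\lor(x\otimes z)$: for $0<y<z<1$, the points with $x=y$ and $x=y+1-z$ both lie in $S_1(f)$ and have value $y$, and they can be arbitrarily close.

\begin{corollary}\label{c:finite}
For each $k$ there are only finitely many rigid $k$-ary connectives.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:criterion}, the forms of such a connective have coefficients in $\{0,1,-1\}$, and hence constant terms in $[-k,k+1]$. There are finitely many such forms. The hyperplanes on which two of them agree cut the cube into finitely many regions, and the connective is determined by a choice of one form for each region.
\end{proof}

\begin{theorem}\label{t:conp}
It is coNP-complete to decide whether a given basic term defines a rigid connective.
\end{theorem}

\begin{proof}
Let $\phi$ be a basic term in $k$ variables. Each binary basic operation is the maximum or minimum of two affine functions of its arguments. Choosing one of the two at each binary node assigns to every node an integral form with coefficients of absolute value $O(\sharp(\phi))$. The points of the cube at which all choices are correct are described by $O(\sharp(\phi))$ weak linear inequalities. The $k$-dimensional polytopes obtained in this way form a system of cells, since the other ones are nowhere dense.

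To certify that Lemma~\ref{l:criterion}(b) fails, guess $i$ and two such choices, giving polytopes $P,Q$ and forms $l,l'$ at the root. Guess also a strict sign for each of the two expressions $l(p)-l'(q)\pm(p_i-q_i)$. Linear programming verifies in polynomial time that $P$ and $Q$ are $k$-dimensional, that they intersect, and that some $i$-aligned $p\in P$ and $q\in Q$ realize these signs. So the problem is in coNP.

Validity in $\stdL$ is coNP-hard \cite{MundiciSAT}. Given a term $\psi$ and a new variable $y$, consider $\psi\lor(y\oplus y)$. If $\psi$ is valid, this is constant and hence rigid. Otherwise it has slope $2$ in $y$ somewhere, and is not rigid.
\end{proof}

\section{Reducing terms with rigid connectives to logarithmic depth}
\label{s:upper}

Fix a finite set $F$ of rigid connectives, which we may assume to contain the basic operations. Fix an integer $m\ge2$ such that $\eps=2/m$ witnesses the rigidity of all of them. The intervals $I_j=[\frac{j-1}m,\frac jm]$, for $1\le j\le m$, will be called \emph{windows}.

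We first describe how an $F$-term can depend on a single one of its leaves. A \emph{profile} is a pair $(g,A)$, with $g\colon[0,1]\to[0,1]$ continuous and $A\subseteq[0,1]$ closed, such that
\begin{enumerate}
\item[(P1)] $g$ is locally constant on $[0,1]\setminus A$;
\item[(P2)] $|g(x)-g(x')|=|x-x'|$ for all $x,x'\in A$ with $|x-x'|<\eps$.
\end{enumerate}
If $x<x'$ lie in $A$ and no point between them does, then $g(x)=g(x')$, and so $x'-x\ge\eps$. Thus $A$ has finitely many components. They are closed intervals, possibly singletons, at mutual distance at least $\eps$. In particular, a window meets at most one of them. On a component $[a,b]$ the function $g$ is affine with slope $1$ or $-1$, and it is constant on each of $[a-\eps,a]\cap[0,1]$ and $[b,b+\eps]\cap[0,1]$.

A \emph{family} over a polyhedron $Y$ in a unit cube is a collection of profiles $(g_y,A_y)$, for $y\in Y$, such that
\begin{enumerate}
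\item[(F1)] the map $(x,y)\mapsto g_y(x)$ is the restriction of a connective;
\item[(F2)] the set $\{(x,y): y\in Y,\ x\in A_y\}$ is a polyhedron;
\item[(F3)] there are finitely many integral forms such that, for every $y\in Y$, each endpoint of a component of $A_y$ is the value at $y$ of one of them.
\end{enumerate}

\begin{lemma}\label{l:families}\leavevmode
\begin{enumerate}
\item[(i)] Let $f\in F$ be $k$-ary and $1\le i\le k$. For $y\in[0,1]^{k-1}$, let $g_y$ be obtained from $f$ by fixing the arguments other than the $i$-th to $y$, and let $A_y$ be the corresponding fibre of $S_i(f)$. These pairs form a family.
\item[(ii)] If $(g_y,A_y)_{y\in Y}$ and $(h_z,B_z)_{z\in Z}$ are families, then the pairs
\[
\bigl(g_y\circ h_z,\ B_z\cap h_z^{-1}(A_y)\bigr)
\]
form a family over $Y\times Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only (F3) is not immediate. Take $i=1$ for ease of notation, and let $a\notin\{0,1\}$ be an endpoint of a component of $A_y$. The point $(a,y)$ lies in a $1$-active cell. It is a limit of points outside $S_1(f)$, so it also lies in a cell that is not $1$-active. By Lemma~\ref{l:criterion}, the forms of these cells are $\pm x+l(y)$ and $l'(y)$. They agree at $(a,y)$, so $a=\pm(l'(y)-l(y))$.

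(ii) If $x\notin B_z$ or $h_z(x)\notin A_y$, then $g_y\circ h_z$ is constant near $x$. This gives (P1). For (P2), apply that condition first to $h_z$ and then to $g_y$. Condition (F1) is clear, and the set in (F2) is compact and semilinear.

For (F3), let $x$ be an endpoint of a component of $B_z\cap h_z^{-1}(A_y)$, and let $[a,b]$ be the component of $B_z$ containing it. Either $x\in\{a,b\}$, or $h_z(x)$ is an endpoint $a'$ of a component of $A_y$. In the latter case $x=a\pm(a'-h_z(a))$. By (F1) and (F3) for the given families, each of $a$, $b$, $a'$ and $h_z(a)$ is the value at $(y,z)$ of one of finitely many integral forms.
\end{proof}

Composing families adds up their numbers of parameters. The next lemma brings this number back to a constant. The difficulty is that the new parameters must be connectives, and so continuous, although components can appear in a window and disappear from it.

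\begin{lemma}[Universal family]\label{l:universal}
There is a family $(g_c,A_c)_{c\in X}$, with $X\subseteq[0,1]^{6m}$, that has the following property. For every family $(h_y,B_y)_{y\in Y}$ there is a $6m$-tuple $\gamma$ of connectives such that $\gamma(y)\in X$ and $g_{\gamma(y)}=h_y$ for all $y\in Y$.
\end{lemma}

\begin{proof}
For $s=(a,u,v)\in[0,1]^3$ and $x\in[0,1]$ put
\begin{align*}
J_s&=[\,a,\ \min(1,a+|v-u|)\,],\\
\pi_s(x)&=\max\bigl(a,\min(x,a+|v-u|)\bigr),\\
r_s(x)&=\med\bigl(u-(x-a)^+,\ v,\ u+(x-a)^+\bigr).
\end{align*}
Then $\pi_s$ retracts $[0,1]$ onto $J_s$. The function $r_s$ equals $u$ up to $a$, then moves towards $v$ at unit speed, and stays at $v$ once it gets there. It is $1$-Lipschitz, and locally constant outside $J_s$. Both $\pi_s(x)$ and $r_s(x)$ are connectives in $(s,x)$.

\medskip\noindent\emph{The set $X$.}
Write a point of $[0,1]^{6m}$ as $c=(s_j,t_j,d_j,e_j)_{1\le j\le m}$, where $s_j=(a_j,u_j,v_j)$. The intention is that the coded function equals $r_{s_j}$ on $I_j$ if $e_j=0$, and equals the constant $t_j$ on $I_j$ if $d_j=0$. Define
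\[
g_c^j(x)=(r_{s_j}(x)\oplus e_j)\land(t_j\oplus d_j),
\]
and consider the conditions
\begin{enumerate}
\item[(C1)] for each $j$, $d_j\land e_j=0$ and $|r_{s_j}(x)-t_j|\le d_j+e_j$ for all $x\in I_j$;
\item[(C2)] $g_c^j(j/m)=g_c^{j+1}(j/m)$ for each $j<m$.
\end{enumerate}
Under (C1), for $x\in I_j$ we have
\begin{equation}\label{eq:cases}
g_c^j(x)=r_{s_j}(x)\ \text{ if }e_j=0,\qquad g_c^j(x)=t_j\ \text{ if }d_j=0.
\end{equation}
Under (C2), the restrictions of the $g_c^j$ to their windows glue to a function $g_c$ on $[0,1]$, and $g_c(x)$ is jointly continuous in $c$ and $x$. For a function $g$ write
\[
\Delta_g(x,x')=\min\bigl(|x-x'|-|g(x)-g(x')|,\ \eps-|x-x'|\bigr).
\]
Let $X$ be the set of all $c$ that satisfy (C1), (C2) and
\begin{enumerate}
\item[(C3)] $\Delta_{g_c}(\pi_{s_i}(x),\pi_{s_j}(x'))\le e_i+e_j$ for all $i,j\le m$ and all $x,x'\in[0,1]$.
\end{enumerate}
This set is closed and semilinear, so it is a polyhedron. For $c\in X$, let $A_c$ be the union of those $J_{s_j}$ for which $e_j=0$.

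By \eqref{eq:cases}, on each window $g_c$ is either constant or equal to some $r_{s_j}$ with $J_{s_j}\subseteq A_c$. Hence (P1) holds and $g_c$ is $1$-Lipschitz. If $x,x'\in A_c$ and $|x-x'|<\eps$, then (C3) gives $|x-x'|\le|g_c(x)-g_c(x')|$, so (P2) holds. Condition (F1) follows from Lemma~\ref{l:pl}(iii), and the set in (F2) is compact and semilinear. The endpoints in (F3) are among $1$, $a_j$ and $a_j\pm(v_j-u_j)$. So $(g_c,A_c)_{c\in X}$ is a family.

\medskip\noindent\emph{The parameters of a window.}
Let $(h_y,B_y)_{y\in Y}$ be any family. For each $j$ put
\[
Z_j=\{y\in Y: B_y\cap I_j\ne\emptyset\},\qquad W_j=\{y\in Y: h_y\text{ is constant on }I_j\}.
\]
These sets are polyhedra by (F2) and (F1), and $Y=Z_j\cup W_j$ by (P1).

For $y\in Z_j$ let $[a(y),b(y)]$ be the component of $B_y$ that meets $I_j$. We claim that its endpoints are continuous on $Z_j$. Let $y_n\to y$ in $Z_j$. By compactness it suffices to treat the case where $a(y_n)\to a^*$ and $b(y_n)\to b^*$. The interval $[a^*,b^*]$ meets $I_j$, and by (F2) it is contained in $B_y$. So $[a^*,b^*]\subseteq[a(y),b(y)]$. Each $h_{y_n}$ is constant on $[b(y_n),b(y_n)+\eps]\cap[0,1]$, hence $h_y$ is constant on $[b^*,b^*+\eps]\cap[0,1]$. Since $h_y$ is injective on $[a(y),b(y)]$, this forces $b^*=b(y)$. Likewise $a^*=a(y)$, which proves the claim.

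By the claim, (F1), (F3) and Lemma~\ref{l:pl}(iii), there is a triple $s_j(y)$ of connectives such that
\[
s_j(y)=\bigl(a(y),\,h_y(a(y)),\,h_y(b(y))\bigr)\qquad\text{for }y\in Z_j.
\]
For such $y$ we have $J_{s_j(y)}=[a(y),b(y)]\subseteq B_y$, and $r_{s_j(y)}=h_y$ on $I_j$.

For $y\in W_j$, the constant value of $h_y$ on $I_j$ depends continuously on $y$. Among the finitely many forms of the connective in (F1), one takes this value at two distinct points $(x,y)$ with $x\in I_j$. That form does not involve $x$. So Lemma~\ref{l:pl}(iii) provides a connective $t_j(y)$ that equals this constant value for all $y\in W_j$.

\medskip\noindent\emph{The tuple $\gamma$.}
For a positive integer $\kappa$ put
\[
d_j(y)=\min(1,\kappa\theta_{W_j}(y)),\qquad e_j(y)=\min(1,\kappa\theta_{Z_j}(y)),
\]
and let $\gamma(y)=(s_j(y),t_j(y),d_j(y),e_j(y))_{j\le m}$. We show that every sufficiently large $\kappa$ works.

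Since $Y=Z_j\cup W_j$, we have $d_j\land e_j=0$ on $Y$. The function $|r_{s_j(y)}(x)-t_j(y)|$ on $I_j\times Y$ vanishes when $y\in Z_j\cap W_j$. By Lemma~\ref{l:pl}(ii) it is at most $\kappa(\theta_{W_j}+\theta_{Z_j})$ for large $\kappa$. It is also at most $1$, and therefore at most $d_j+e_j$. This proves (C1). Now \eqref{eq:cases} gives $g^j_{\gamma(y)}=h_y$ on $I_j$ for every $y\in Y$. Hence (C2) holds and $g_{\gamma(y)}=h_y$.

Finally, the function $\Delta_{h_y}(\pi_{s_i(y)}(x),\pi_{s_j(y)}(x'))$ is continuous and semilinear on $[0,1]^2\times Y$. It is at most $1$ everywhere, and by (P2) it is at most $0$ when $y\in Z_i\cap Z_j$. The same use of Lemma~\ref{l:pl}(ii) bounds it by $e_i+e_j$ for large $\kappa$. This proves (C3).
\end{proof}

\begin{theorem}\label{t:upper}
Let $F$ be a fixed finite set of rigid connectives of $\M$. From an $F$-term of size $N$ one can compute, in polynomial time, an equivalent basic term of depth $O(\log N)$ and size $N^{O(1)}$ that has no new variables.
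\end{theorem}

\begin{proof}
Let $(g_c,A_c)_{c\in X}$ be the universal family, and call $c\in X$ a \emph{code} of the function $g_c$. There are basic terms, or $6m$-tuples of basic terms, with the following properties:
\begin{itemize}
\item $\ev(c,x)=g_c(x)$ for $c\in X$;
\item $\comp(c,c')$ is a code of $g_c\circ g_{c'}$ for $c,c'\in X$;
\item $\gamma_{f,i}(y)$ is a code of the function obtained from $f\in F$ by fixing all arguments but the $i$-th to $y$;
\item $\id$ has no variables and is a code of the identity map.
\end{itemize}
The first exists by (F1), and the next two by Lemmas~\ref{l:families} and~\ref{l:universal}. For the last, apply Lemma~\ref{l:universal} to the family over $\{0\}$ consisting of the identity map with the set $[0,1]$. All these terms depend only on $F$.

What remains is the usual balancing recursion. A \emph{context} $C$ is an $F$-term with exactly one occurrence of a special leaf $\square$, which is not counted in $\sharp(C)$. We write $C[\psi]$ for the result of putting $\psi$ in place of $\square$. To each $F$-term $\phi$ we assign an equivalent basic term $\widehat\phi$. To each context $C$ we assign a tuple $\widehat C$ of basic terms whose value, under any assignment, is a code of the function that $C$ defines in $\square$.

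A term of size $1$ is a variable or a constant and is left as it is, and $\widehat\square=\id$. If $\sharp(\phi)=N\ge2$, choose a minimal subterm occurrence of size greater than $N/2$. This gives $\phi=C[f(\psi_1,\dots,\psi_k)]$, where $C$ and all $\psi_l$ have size at most $N/2$. Put
\[
\widehat\phi=\ev\bigl(\widehat C,\ f(\widehat\psi_1,\dots,\widehat\psi_k)\bigr),
\]
with $f$ replaced by a fixed basic term that defines it.

If $\sharp(C)=N\ge1$, take the last node on the path from the root to $\square$ whose subtree has size greater than $N/2$. This gives
\[
C=C_1[f(\psi_1,\dots,\psi_{i-1},C_2,\psi_{i+1},\dots,\psi_k)],
\]
where the contexts $C_1,C_2$ have size at most $N/2$ and the terms $\psi_l$ have size less than $N$. Put
\[
\widehat C=\comp\Bigl(\widehat C_1,\ \comp\bigl(\gamma_{f,i}((\widehat\psi_l)_{l\ne i}),\ \widehat C_2\bigr)\Bigr).
\]

Correctness follows by induction on size. Along any branch of the recursion, the size is at least halved within every two steps, and each step adds a constant to the depth of the output. So $\widehat\phi$ has depth $O(\log N)$, and hence size $N^{O(1)}$. The recursion has bounded branching and logarithmic depth, so it runs in polynomial time.
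\end{proof}

The translation $\tau$ of \cite{HJ} fixes variables and lattice operations, and replaces $0$, $-$ and $+$ by $\frac12$, $\neg$ and the right-hand side of \eqref{eq:boxplus}. Thus $\tau(\phi)$ is the unfolding of a $\{\boxplus\}$-term of the same size as $\phi$, and we obtain the following.

\begin{corollary}\label{c:tau}
From an $\ell$-group term $\phi$ one can compute in polynomial time a basic term of $\stdLh$, of depth $O(\log\sharp(\phi))$ and with no new variables, that is equivalent to $\tau(\phi)$.
\end{corollary}

\section{Bounding depth and size for non-rigid connectives}
\label{s:lower}

Fix a $k$-ary connective $f$ that is not rigid, and a system of cells for it. After permuting arguments, we may assume that Lemma~\ref{l:criterion}(c) fails for the first variable. We write points as $(x,\bar y)$, and say \emph{active} and \emph{aligned} for $1$-active and $1$-aligned. Then at least one of the following holds.
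\begin{enumerate}
\item[(N1)] On some cell the coefficient of $x$ has absolute value at least $2$.
\item[(N2)] There are active cells $P_0,P_1$ with a common point $o$, and distinct aligned points $p_0\in P_0$ and $p_1\in P_1$ with $f(p_0)=f(p_1)$.
\end{enumerate}
In both cases the hard terms are
\[
\chi_1=f(x,\bar y_1),\qquad \chi_{l+1}=f\bigl((\chi_l\oplus a_l)\otimes b_l,\ \bar y_{l+1}\bigr),
\]
where all displayed variables are distinct. The term $\chi_n$ has size $O(n)$, and no variable occurs in it twice.

We compare $\chi_n$ with terms in a much larger language. A \emph{max-affine term} has variables and real constants as leaves. Each inner node is binary and computes either $\max(u,v)$ or a real affine function of its arguments $u,v$. A function $\RR^r\to\RR$ is \emph{piecewise linear} if such a term defines it. By the max-min representation \cite{Ovchinnikov}, these are exactly the continuous functions with finitely many affine pieces. Every connective is the restriction of one.

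Fix $n$. A \emph{trajectory} is a tuple $w=(w_1,\dots,w_n)$ of points $w_l=(x_l,\bar y_l)\in[0,1]^k$. Its \emph{offsets} are $z_l=x_{l+1}-f(w_l)$ for $l<n$. It determines an assignment that gives the variables $\bar y_l$ their values in $w$ and puts
\[
x=x_1,\qquad a_l=\max(0,z_l),\qquad b_l=\min(1,1+z_l).
\]
We have $(f(w_l)\oplus a_l)\otimes b_l=x_{l+1}$, so by induction $\chi_l$ takes the value $f(w_l)$. Through this assignment, with any further variables set to $0$, every max-affine term defines a continuous function on trajectories.

Two trajectories are \emph{twins} if they have the same $\bar y_1,\dots,\bar y_n$ and the same offsets. Their assignments then differ at most in $x$.

Twins are produced as follows. Suppose that $w_1,\dots,w_{j-1}$ are interior points of active cells, on which $x$ has the coefficients $\sigma_1,\dots,\sigma_{j-1}$. Given $t_j\ne0$, put $t_l=t_{l+1}/\sigma_l$ for $l<j$, and add $t_l$ to $x_l$ for all $l\le j$. We call this a \emph{shift at position $j$}. If $|t_j|$ is small enough, in terms of $w_1,\dots,w_{j-1}$ alone, these points stay in their cells, and the offsets $z_1,\dots,z_{j-1}$ do not change. In particular, suppose that all $n$ points are interior to active cells. Then a small shift at position $n$ gives a twin $w'$ of $w$ with
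\begin{equation}\label{eq:slope}
\chi_n(w')-\chi_n(w)=\sigma_1\cdots\sigma_n\,(x_1'-x_1)\ne0.
\end{equation}

For the next two lemmas assume (N2). A \emph{state of rank $j$}, where $0\le j<n$, is a pair $(K,w)$ such that
\[
K=Q_1\times\dots\times Q_j\times([0,1]^k)^{n-j}\quad\text{with each }Q_l\in\{P_0,P_1\},
\]
and $w\in K$ satisfies $w_l=o$ for all $l>j$.

\begin{lemma}\label{l:twins}
Let $(K,w)$ be a state of rank $j$, and let $U$ be a neighbourhood of $w$ in $K$.
\begin{enumerate}
\item[(i)] $U$ contains twins on which $\chi_n$ takes different values.
\item[(ii)] $U$ contains twins $w^0,w^1$ with different values of $x_1$ and the same value of $\chi_n$, such that $w^\beta_{j+1}\in P_\beta$ and $w^\beta_l=o$ for all $l>j+1$ and $\beta\in\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Move each $w_l$ slightly, into the interior of $Q_l$ if $l\le j$ and into the interior of $P_0$ if $l>j$. Then apply a small shift at position $n$ and use \eqref{eq:slope}.

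(ii) For $0<\lambda\le1$ put $p_\beta(\lambda)=o+\lambda(p_\beta-o)\in P_\beta$. These two points are distinct and aligned. They have the same value of $f$, because $f$ is affine on each $P_\beta$.

Move $w_1,\dots,w_j$ slightly into the interiors of $Q_1,\dots,Q_j$, and then replace $w_{j+1}=o$ by $p_0(\lambda)$. Call the result $w^0$. Let $w^1$ be obtained from it by the shift at position $j+1$ that takes $p_0(\lambda)$ to $p_1(\lambda)$. For small $\lambda$, both trajectories lie in $U$ and share the offsets $z_1,\dots,z_j$. Their values of $x_1$ differ. Since $f(p_0(\lambda))=f(p_1(\lambda))$, they also share the remaining offsets and the value of $\chi_n$.
\end{proof}

\begin{lemma}\label{l:depth}
Under (N2), a max-affine term that agrees with $\chi_n$ on the unit cube has depth at least $(n-1)/5$.
\end{lemma}

\begin{proof}
Fix such a term, of depth $D$. A function $u$ on trajectories is \emph{uniform} on a set $U$, with slope $\alpha$, if
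\[
u(w')-u(w'')=\alpha\,(x_1'-x_1'')\qquad\text{for all twins }w',w''\in U.
\]
A node of the term is \emph{settled} in a state $(K,w)$ if, on some neighbourhood of $w$ in $K$, its function and the functions of all its descendants are uniform. Leaves are always settled. The root is never settled, since its slope would be nonzero by Lemma~\ref{l:twins}(i) and zero by Lemma~\ref{l:twins}(ii).

A node is \emph{critical} if it is not settled but both its children are. Every unsettled node has a critical node in its subtree, and no critical node is a descendant of another. Let $|\nu|$ be the distance of a node $\nu$ from the root, and put
\[
\Phi(K,w)=\sum_{\nu\text{ critical in }(K,w)}2^{|\nu|}.
\]
There is at least one critical node and there are at most $2^D$, so $1\le\Phi\le4^D$ in every state.

Let $(K,w)$ have rank $j<n-1$. Choose an open neighbourhood $U$ of $w$ in $K$ on which all settled nodes are uniform, and take $w^0,w^1\in U$ as in Lemma~\ref{l:twins}(ii). Let $K^\beta\subseteq K$ be obtained by restricting the $(j+1)$-st factor to $P_\beta$. Then $(K^\beta,w^\beta)$ is a state of rank $j+1$. Since $U\cap K^\beta$ is a neighbourhood of $w^\beta$ in $K^\beta$, settled nodes remain settled in both new states.

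We claim that each node critical in $(K,w)$ is settled in at least one of the new states. Its children compute functions $u,v$ that are uniform on $U$, with slopes $\alpha,\alpha'$. An affine function of $u$ and $v$ is uniform on $U$, and so is $\max(u,v)$ if $\alpha=\alpha'$. Hence the node computes $\max(u,v)$, and $\alpha\ne\alpha'$. The twins $w^0,w^1$ differ in $x_1$, so $u-v$ takes different values on them. It is therefore nonzero at some $w^\beta$. By continuity, the node agrees with one of its children near $w^\beta$, and so it is settled in $(K^\beta,w^\beta)$.

Now let $\nu'$ be critical in $(K^\beta,w^\beta)$. It was unsettled in $(K,w)$, so we can choose in its subtree a node $\nu$ critical in $(K,w)$. For a fixed $\beta$, distinct nodes $\nu'$ have disjoint subtrees and receive distinct nodes $\nu$. We have $|\nu'|\le|\nu|$, and the inequality is strict if $\nu$ is settled in $(K^\beta,w^\beta)$. Together with the claim this gives
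\[
\Phi(K^0,w^0)+\Phi(K^1,w^1)\le\bigl(1+\tfrac12\bigr)\,\Phi(K,w).
\]
So in one of the new states $\Phi$ is at most $\frac34\Phi(K,w)$. Starting from the state of rank $0$ and making $n-1$ such steps, we obtain $1\le(3/4)^{n-1}\,4^D$. Since $(4/3)^5>4$, it follows that $D\ge(n-1)/5$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $f$ be a connective of $\M$ that is not rigid, and let $G$ be a fixed finite set of piecewise linear functions. Every term built from variables, real constants and members of $G$ that agrees with $\chi_n$ on the unit cube has depth $\Omega(n)$.
\end{theorem}

\begin{proof}
Let the term have depth $D$. Under (N2), replace each member of $G$ by a max-affine term defining it. The result has depth $O(D)$, and Lemma~\ref{l:depth} applies.

Under (N1), choose $L\ge2$ such that all members of $G$ are $L$-Lipschitz for the maximum norm. The term is then $L^D$-Lipschitz. Take all $w_l$ in the interior of the cell given by (N1). Then \eqref{eq:slope} yields $L^D\ge2^n$.
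\end{proof}

\begin{theorem}[Dichotomy]\label{t:dichotomy}
Let $\M$ be $\stdL$ or $\stdLh$, and let $F$ be a fixed finite set of connectives of $\M$.
\begin{enumerate}
\item[(i)] If all members of $F$ are rigid, then every $F$-term of size $N$ has an equivalent basic term of depth $O(\log N)$ and size $N^{O(1)}$, computable in polynomial time.
\item[(ii)] Otherwise there are $F$-terms of size $O(n)$, without repeated variables, for which every equivalent basic term has size $2^{\Omega(n)}$ and every equivalent $F$-term has depth $\Omega(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{t:upper}. For (ii), take the terms $\chi_n$ of a non-rigid member of $F$. The depth bound is an instance of Theorem~\ref{t:lower}. Suppose that a basic term of size $N$ is equivalent to $\chi_n$. By Theorem~\ref{t:upper}, applied to the basic operations, so is a basic term of depth $O(\log N)$. Theorem~\ref{t:lower} gives $\log N=\Omega(n)$.
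\end{proof}

The size bound in (ii) matches unfolding, up to the constant in the exponent. For a finite set $F$, polynomial elimination, elimination in size $2^{o(N)}$, and balancing of $F$-terms to depth $o(N)$ are thus one and the same property. The set has this property exactly when each of its members has it. Corollary~\ref{c:finite} and Theorem~\ref{t:conp} can now be read as statements about the connectives that can be eliminated at polynomial cost.

\section{\texorpdfstring{Transferring the dichotomy from $\stdLh$ to $\R$}{Transferring the dichotomy to the real l-group}}
\label{s:abelian}

The standard semantics of abelian logic is the $\ell$-group $\R=\langle\RR,+,-,0,\land,\lor\rangle$. For a term function $f\colon\RR^k\to\RR$ of $\R$, define $S_i(f)$ and rigidity as in Section~\ref{s:rigid}, with $\RR^k$ in place of the cube. The operations of $\R$ are rigid. Put
\[
f^\circ(x_1,\dots,x_k)=\trunc\bigl(\tfrac12+f(x_1-\tfrac12,\dots,x_k-\tfrac12)\bigr).
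\]
This is a connective of $\stdLh$ by Lemma~\ref{l:pl}(iii). On the operations of $\R$, the map $f\mapsto f^\circ$ agrees with $\tau$. We write $\bar c$ for the centre $(\frac12,\dots,\frac12)$ of a unit cube.

\begin{lemma}\label{l:circ}
A term function $f$ of $\R$ is rigid if and only if $f^\circ$ is rigid.
\end{lemma}

\begin{proof}
If $p\in S_i(f^\circ)$, then $p-\bar c\in S_i(f)$. Also $f^\circ(p)=\frac12+f(p-\bar c)$, since otherwise $f^\circ$ would be constant near $p$. So $f^\circ$ is rigid if $f$ is.

Conversely, the truncation has no effect near $\bar c$. If $f^\circ$ is rigid, then \eqref{eq:rigid} therefore holds for all $i$-aligned pairs of points of $S_i(f)$ in some neighbourhood of the origin. Since $f$ is positively homogeneous, it holds for all $i$-aligned pairs in $S_i(f)$.
\end{proof}

\begin{theorem}\label{t:abelian}
Let $F$ be a fixed finite set of term functions of $\R$, added to the language of $\ell$-groups.
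\begin{enumerate}
\item[(i)] If all members of $F$ are rigid, then every term of size $N$ in the expanded language is equivalent in $\R$ to an $\ell$-group term of depth $O(\log N)$ and size $N^{O(1)}$, computable in polynomial time.
\item[(ii)] Otherwise there are terms of size $O(n)$ in the expanded language for which every equivalent $\ell$-group term has size $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given $\phi$, replace each of its operations $f$ by $f^\circ$. By Lemma~\ref{l:circ}, Theorem~\ref{t:upper} applies to the result. It yields a basic term $\psi$ of $\stdLh$, of depth $O(\log N)$, such that $\psi(\bar c+\bar x)=\frac12+\phi(\bar x)$ for all small $\bar x$.

For each subterm $\eta$ of $\psi$ we compute the value $\eta(\bar c)\in\{0,\frac12,1\}$ and an $\ell$-group term $\eta'$ such that $\eta(\bar c+\bar x)=\eta(\bar c)+\eta'(\bar x)$ for small $\bar x$. Variables are kept, constants become $0$, and $(\neg\eta)'=-\eta'$. A binary basic operation is the maximum or minimum of two affine functions of its arguments. If their values at $\bar c$ differ, we keep the linear part of the one that is selected. If their values agree, we take the maximum or minimum of both linear parts. For example, $(\eta\oplus\zeta)'$ is $\eta'+\zeta'$, $(\eta'+\zeta')\land0$ or $0$, according as $\eta(\bar c)+\zeta(\bar c)$ is less than, equal to or greater than $1$.

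The term $\psi'$ has depth $O(\log N)$ and agrees with $\phi$ near the origin. Both are positively homogeneous, so they agree everywhere.

(ii) Let $f\in F$ be non-rigid, and let $\chi_n$ be the terms of Section~\ref{s:lower} for the non-rigid connective $f^\circ$. Each of $f^\circ$, $\oplus$ and $\otimes$ can be written using $f$, the operations of $\R$ and the constant $\frac12$, with every argument occurring once. Rewrite $\chi_n$ accordingly, and replace $\frac12$ by a new variable $h$. The resulting term has size $O(n)$.

Suppose it is equivalent to an $\ell$-group term of size $N$. By (i), it is equivalent to one of depth $O(\log N)$. Substituting $\frac12$ for $h$ gives a term that agrees with $\chi_n$ on the unit cube, and Theorem~\ref{t:lower} yields $\log N=\Omega(n)$.
\end{proof}

Unbounded {\L}ukasiewicz logic is interpreted in the expansion $\R_{-1}$ of $\R$ by the constant $-1$. There rigidity, defined in the same way, is no longer sufficient. The function $f(x)=(x-1)\lor(-x-1)\lor0$ is rigid. Replacing $-1$ by $0$ in a term $\phi$ of $\R_{-1}$ gives a term for $\lim_{t\to\infty}\phi(t\bar x)/t$. This replacement therefore preserves equivalence, and it turns $f$ into the non-rigid function $|x|$. A subexponential elimination of $f$ over $\R_{-1}$ would thus give one of $|x|$ over $\R$, contrary to Theorem~\ref{t:abelian}. A criterion for $\R_{-1}$ must take account of the behaviour of a connective at infinity, and we leave its determination open.

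\end{document}
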